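# Sharp Error Exponents of Fisher Linear Discriminant Under Markov, Sequential, and Optimal Sampling From Spherical Gaussian Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—** How well can Fisher linear discriminant (FLD) generalize when it is trained on $m$ samples chosen from a dataset of size $N$? We answer this question for two spherical Gaussian classes in dimension $d$, and for FLD without intercept and with vanishing regularization. We assume that $N=d^{1+\nu+o(1)}$ and $d/\ln d\ll m\le\alpha_0d$, where $\nu>0$ and $\alpha_0<1$ are fixed. Put $\alpha=m/d$ and $\ell=\ln(N/d)$. The best excess misclassification rate of Markov sampling, with a fixed number $r$ of rounds and a memory of $o(d/\ln^2d)$ samples, has order $(\alpha\ell)^{-r}$. The best rate of sequential sampling is $(d/N)^{(2+o(1))\psi}$, where $\psi=\lambda/(1+\lambda)$ and $\lambda=-\ln(1-\alpha)$, and a simple algorithm attains it. The best subset has rate $(d/N)^{(2+o(1))\alpha}$. Consequently, the training size needed to reach the accuracy of the whole dataset has the sharp thresholds $d$, $(1-1/e)d$, and $d/2$ for the three kinds of sampling.

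***Index Terms*—** Data selection, Fisher linear discriminant (FLD), generalization performance, Markov sampling, scaling law, small sample size.

## I. Introduction

Zou *et al.* [1] asked how a training set should be drawn from a large dataset so that FLD generalizes well. They proposed a Markov sampling algorithm, which compares the losses of the candidate and of the current sample under a preliminary model. It outperformed independent and identically distributed (i.i.d.) sampling in their experiments, and a version with several rounds was later developed for support vector machines [2]. The bounds in [1], like sharper later bounds for dependent data [3], control the harm done by dependence. They do not say how much sampling can gain, or whether a Markov chain is the right way to gain it.

The gain has been studied under the names of data pruning and machine teaching. Sorscher *et al.* [4] predicted by the replica method that pruning can beat a power law in the training size. Kolossov *et al.* [5] and Dohmatob *et al.* [6] computed asymptotic risks of rules that score each sample separately, and Ayed and Hayou [7] proved limitations of such rules. Lapanowski and Gaynanova [8] studied random compression for discriminant analysis. Ma *et al.* [9] proved faster rates for selected subsets in one-dimensional problems, and Hanneke *et al.* [10] gave worst-case bounds for selection. Liu *et al.* [11] and Mindermann *et al.* [12] selected samples by comparing the current model with a target or reference model. To our knowledge, these works do not determine the best high-dimensional error over all Markov samplers, all sequential samplers, or all subsets.

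In this paper we determine the exponents of these three optimal errors for spherical Gaussian classes. We work in the small sample size regime $d/\ln d\ll m\le\alpha_0d$, with a dataset of polynomial size. Table I summarizes the results in the notation of the abstract.

**TABLE I. Optimal performance of FLD on $m=\alpha d$ selected samples**

| Sampling | Best excess misclassification rate | Threshold for rate $O(d/N)$ |
|---|---|---|
| Markov, $r$ rounds | $\asymp(\alpha\ell)^{-r}$ | $m=d$ |
| Sequential | $\exp\{-(2+o(1))\psi\ell\}$ | $m=(1-1/e)d$ |
| Arbitrary subset | $\exp\{-(2+o(1))\alpha\ell\}$ | $m=d/2$ |

Thus Markov sampling obeys a power law whose exponent is the number of rounds. Dependence between nearby samples changes at most the constant. Refitting after every acceptance gives an exponential law, whose exponent is optimal among all subsets when $m=o(d)$.

Two earlier ideas enter the upper bounds. The first is greedy reduction of a residual by Gaussian vectors, known from sparse regression codes [13] and from Motzkin's method [14]. In [13] the designer chooses the coefficients of the vectors. Here FLD dictates them, and this restriction leads to the exponent $\psi$. The second is the spread lemma [17]–[19]. The Markov lower bound rests on a new estimate, which shows that sampling with short memory cannot lower the smallest singular value of a Gaussian matrix.

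Section II gives the definitions. Section III states the bounds, and Section IV presents the sampling algorithm. Section V concludes. The proofs are in the appendices.

## II. Preliminaries

### A. Fisher Linear Discriminant

A sample $z=(x,y)$ has law $\rho$, under which $y$ is uniform on $\{-1,1\}$ and $x\sim\mathcal N(y\mu,I_d)$ given $y$. The number $\Delta=\|\mu\|>0$ is fixed, and $u=\mu/\Delta$ is the Bayes direction. The signed input $a=yx$ has law $\mathcal N(\mu,I_d)$. The dataset consists of $N$ independent samples, with signed inputs $b_1,\dots,b_N$.

Let $a_1,\dots,a_m$ be the selected signed inputs, $\bar a$ their mean, and $A$ the matrix with rows $a_i^T$. With class centers $\pm\bar a$, the scatter matrices are $S_b=m\bar a\bar a^T$ and $S_w=A^TA-S_b$. The regularized Fisher criterion
$$\frac{w^TS_bw}{w^T(\epsilon I+S_w)w}$$
is maximized by $(\epsilon I+A^TA)^{-1}A^T\mathbf 1$. This vector also minimizes $\sum_i(y_i-w^Tx_i)^2+\epsilon\|w\|^2$, which is the form of FLD analyzed in [1]. We use its limit as $\epsilon\downarrow0$,
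$$\hat w=A^+\mathbf 1,\tag{1}$$
where $A^+$ is the pseudoinverse.

Define
$$D(w)=\min_{t\ge0}\|u-tw\|.$$
If $\theta$ is the angle between $w$ and $u$, then $D(w)=\sin\theta$ for acute $\theta$, and $D(w)=1$ otherwise. The excess misclassification rate of $\operatorname{sgn}(w^Tx)$ is $\Phi(-\Delta\cos\theta)-\Phi(-\Delta)$. It lies between two positive multiples of $D(w)^2$ that depend only on $\Delta$, so we state the bounds for $D$.

### B. Three Kinds of Sampling

*Definition 1:* A *subset selector* sees the dataset and returns $m$ of its samples. A *sequential sampler* reads the dataset in order, irrevocably accepts or rejects each candidate, and stops after $m$ acceptances. If the dataset ends first, we put $D=1$.

*Definition 2:* A *Markov sampler of order $k\ge1$ with $r$ rounds* is a sequential sampler with the following structure.

1. Its state $\Xi_t$ after $t$ acceptances consists of the last $k$ accepted samples and an auxiliary variable with at most $N^k$ values.
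2. It accepts a candidate $z_*$ with probability $p_t(\Xi_t,z_*)$. On acceptance, it updates the auxiliary variable as a function of $(t,\Xi_t,z_*)$.
3. The acceptances are divided into $r$ consecutive rounds of prescribed lengths. The acceptance and update functions for a round are chosen at its start. They may depend arbitrarily on everything seen before.

All procedures may know $\mu$ and may use randomness independent of the dataset. The acceptance rule and class counters of [1] fit Definition 2 with $r=1$ and $k=2$, when the candidates are fresh samples independent of the preliminary model. Acceptance according to any fixed score also fits it.

### C. Asymptotic Regime

We let $d\to\infty$ with $N=d^{1+\nu+o(1)}$, where $\nu>0$ is fixed, and put $\ell=\ln(N/d)$ and $\alpha=m/d$. Except in Corollary 1, we assume that
$$\alpha\ell\to\infty,\qquad\alpha\le\alpha_0<1.\tag{2}$$
We also put
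$$\lambda=-\ln(1-\alpha),\qquad\psi=\frac{\lambda}{1+\lambda}.$$
Under (2), we have $\ln N=O(\ell)$ and $\ln\binom Nm\le(1+o(1))m\ell$. The quantities $\alpha$, $\lambda$, and $\psi$ are within constant factors of one another.

"With high probability" (w.h.p.) means with probability tending to one, uniformly over the procedures considered. Unless stated otherwise, positive constants $c,C$ depend only on $\Delta,\nu,\alpha_0$, and $r$.

## III. Bounds of Generalization Ability

Throughout this section $\delta\in(0,1)$ is fixed. We begin with Markov sampling.

*Theorem 1:* Assume (2). Fix $r\ge1$ and let $k=o(d/\ln^2d)$.

(a) For every Markov sampler of order $k$ with $r$ rounds, w.h.p. every $w$ in the span of the accepted inputs satisfies
$$D(w)^2\ge(1-\delta)\left(\frac{r(1-\sqrt\alpha)^2}{2\alpha\ell}\right)^r.$$

(b) There is a Markov sampler with $r$ rounds, using no memory within a round, for which w.h.p.
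$$D(\hat w)^2\le(1+\delta)\left(\frac{r^2}{2\alpha\ell}\right)^r.$$

*Remark 1:* Part (a) covers FLD with any regularization. It also covers linear support vector machines and $\ell_2$-regularized logistic regression, whose solutions lie in the same span. When $r=1$ and $m=o(d)$, the two bounds agree, and the optimal value of $D^2$ is $(1+o(1))d/(2m\ell)$. Markov dependence then does not improve even the leading constant.

Theorem 1 is proved in Appendix B. We next remove the restrictions on memory and rounds.

*Theorem 2:* Assume (2).

(a) Every sequential sampler satisfies $D(\hat w)\ge e^{-(1+\delta)\psi\ell}$ w.h.p.

(b) Let $v$ be any unit vector independent of the candidates. Algorithm 1 of Section IV, with suitable parameters, satisfies w.h.p.
$$\|s\hat w-v\|\le e^{-(1-\delta)\psi\ell},$$
where $s>0$ is one of its parameters. In particular, $v=u$ gives $D(\hat w)\le e^{-(1-\delta)\psi\ell}$.

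Theorem 2 is proved in Appendix C. For the last theorem, call a learning rule $w(A)$ *equivariant* if $w(AO^T)=Ow(A)$ for every orthogonal matrix $O$. The rows of $A$ are taken in the order of the dataset. FLD with any fixed regularization, including (1), is equivariant.

*Theorem 3:* Assume (2).

(a) For each equivariant rule, w.h.p. every subset of size $m$ satisfies $D(w(A))\ge e^{-(1+\delta)\alpha\ell}$.

(b) Let $v$ be any unit vector independent of the dataset. Then w.h.p. there are a subset of size $m$ and a number $s>0$ such that
$$\|s\hat w-v\|\le e^{-(1-\delta)\alpha\ell}.$$

*Remark 2:* If $m=o(d)$, then $\psi\sim\alpha$. In this range, no subset selector combined with an equivariant rule has a better exponent than Algorithm 1 combined with FLD. For fixed $\alpha\in(0,1)$ we have $\psi<\alpha$, so sequential decisions cost FLD a power of $N/d$.

Theorem 3 is proved in Appendix D, together with the following consequence. The maximum likelihood estimate of $\mu$ from all $N$ samples has $D^2=(1+o(1))d/(N\Delta^2)$ w.h.p., and we use it as the benchmark.

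*Corollary 1:* Let $m=\lfloor\alpha d\rfloor$ with a fixed $\alpha>0$, $\alpha\ne1$. Define
$$\alpha_*=\begin{cases}1&\text{for the Markov samplers of Theorem 1},\\ 1-1/e&\text{for sequential samplers},\\ 1/2&\text{for subset selectors}.\end{cases}$$
If $\alpha<\alpha_*$, there is $\kappa>0$ such that every procedure of the given kind has $D(\hat w)^2\ge(d/N)^{1-\kappa}$ w.h.p.

If $\alpha>\alpha_*$, some procedure of that kind has
$$D(\hat w)^2\le(1+o(1))\frac{d}{N\Delta^2}$$
w.h.p. This procedure does not know $\mu$. It computes its preliminary model from one part of the dataset and selects from the rest.

## IV. Sampling Algorithm and Discussion

### A. Sampling Algorithm

The input is a preliminary unit direction $v$, levels $s,\tau\ge1$, a width $\eta\in(0,1]$, and a set $\mathcal T\subset\{1,\dots,m-1\}$ of refitting times.

**Algorithm 1: Sampling with refitting for FLD**

*Step 1:* Start with an empty training set and leave the vector $q$ undefined.

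*Step 2:* Read the next candidate $(x,y)$ and put $a=yx$.

*Step 3:* Accept the candidate if $s\le v^Ta\le s+\eta$ and, once $q$ has been defined, also $\tau\le q^Ta\le\tau+1$. Otherwise return to Step 2.

*Step 4:* If the number of accepted samples belongs to $\mathcal T$, compute the component $e$ of $v$ orthogonal to all accepted inputs. Let $q$ be the normalized component of $e$ orthogonal to $v$.

*Step 5:* If fewer than $m$ samples have been accepted, return to Step 2. Otherwise output (1).

Each candidate costs two inner products, and $e$ can be maintained by Gram–Schmidt orthogonalization. The total cost is $O(Nd+m^2d)$ operations.

### B. Discussion

The first test in Step 3 says that the preliminary model $f_0(x)=v^Tx/s$ has very small squared loss on the candidate. This is the preference built into the sampler of [1].

The second test favors a large value of $e^Ta$. That quantity measures the disagreement between $f_0$ and the model $(v-e)^Tx/s$ that the accepted inputs can currently represent. Seeking a small reference loss together with a large current loss is the idea of the selection rule in [12]. Theorem 2 proves that a rule of this type has the optimal exponent in our setting.

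The value of $\psi$ comes from dividing a budget. About $e^\ell$ candidates are available for each acceptance. To reach accuracy $e^{-L}$, FLD needs its training margins to agree to that precision, which costs a factor $e^L$. The remaining factor $e^{\ell-L}$ is spent on the second test and reduces $\ln\|e\|$ by $\lambda(\ell-L)$. The equation $L=\lambda(\ell-L)$ gives $L=\psi\ell$.

## V. Conclusion

We have determined the optimal error exponents of FLD under Markov, sequential, and unrestricted sampling, for spherical Gaussian classes in regime (2). The benefit of Markov sampling comes from the preliminary model and from refitting. A fixed number of rounds gives a power law, while continual refitting gives an exponential law.

Several questions remain. We have not treated general covariance matrices or more than two classes. The constants in Theorem 1 agree only for $r=1$ and $m=o(d)$. Theorem 2(a) is specific to vanishing regularization. The subset in Theorem 3(b) can be found by exhaustive search, and we do not know whether a polynomial-time selector can improve on $\psi$.

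## Appendix A: Main Tools

*Lemma 1 [15]:* Let $W$ be a $p\times n$ standard Gaussian matrix with $p\le n$. With probability at least $1-2e^{-t^2/2}$, all its singular values lie in $[\sqrt n-\sqrt p-t,\ \sqrt n+\sqrt p+t]$.

Take $t^2=2\ln\binom Nm+2m$ and apply a union bound. Then w.h.p. every subset of size $m$ satisfies
$$\|A\|\le C\sqrt{m\ell}.\tag{3}$$

Next, let $\theta_j$ be a unit vector determined before $b_j$ is read. The variables $\theta_j^T(b_j-\mu)$ are i.i.d. standard normal. The same union bound with $p=1$ gives, w.h.p.,
$$\max_{|S|=m}\sum_{j\in S}(\theta_j^Tb_j)^2\le(2+o(1))m\ell.\tag{4}$$

*Lemma 2:* Let a random vector $G$ have density at most $e^H$ with respect to standard Gaussian measure $\gamma$, and let $0<\varepsilon<1$. Then $G$ can be coupled with $W\sim\gamma$ so that
$$P\{\|G-W\|^2>8(H+\ln(1/\varepsilon))\}\le\varepsilon.$$

*Proof:* Put $t^2=2(H+\ln(1/\varepsilon))$. If a closed set $E$ has $P(G\in E)>\varepsilon$, then $\gamma(E)\ge e^{-t^2/2}\ge\Phi(-t)$. By Gaussian isoperimetry [20], its closed $2t$-neighborhood satisfies $\gamma(E^{2t})\ge\Phi(t)\ge1-\varepsilon$. Hence $P(G\in E)\le\gamma(E^{2t})+\varepsilon$ for every closed $E$. By Strassen's theorem [16], this condition implies the existence of the coupling. ∎

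*Lemma 3:* Let $V\perp\mu$ be a fixed subspace of dimension $n$. Run a one-round Markov sampler of order $k=o(d/\ln^2d)$ on an infinite i.i.d. stream, forcing an acceptance whenever $N-1$ consecutive candidates have been rejected. Let the rows of $G$ be the projections on $V$ of the first $p\le n$ accepted signed inputs. Then, for every fixed $\beta>0$, w.h.p.
$$\sigma_{\min}(G)\ge\sqrt n-\sqrt p-\beta\sqrt d.$$

*Proof:* Fix an integer $J\ge2$ and put $K=Jk$. To avoid incomplete blocks, add steps before time $1$ and after time $p$ at which the first candidate is accepted. The original steps ignore these extra samples.

*Step 1: Independent blocks.* Fix $i\in\{0,\dots,J-1\}$ and call $t$ a cut time if $t\equiv ik\pmod K$. The samples contained in the states at cut times are the *separators*. The other samples form blocks of length $K-k$. Let $\mathcal F$ be generated by the states at cut times. By the Markov property, the blocks are independent given $\mathcal F$. At most $3d/K$ blocks meet $\{1,\dots,p\}$, and we consider only these.

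Each accepted sample is one of $N$ fresh candidates. Its conditional density given the past is therefore at most $N$ with respect to $\rho$. So, given $\Xi_t$, the joint density of the next $K$ samples and of the auxiliary variable at time $t+K$ is at most $N^K$. Here we use counting measure for the auxiliary variable.

Let $F$ be the conditional density of $\Xi_{t+K}$ given $\Xi_t$. Its reference measure has mass at most $N^k$, so
$$P\{F(\Xi_{t+K})<N^{-k-2}\}\le N^{-2}.$$
Dividing the joint density by $F$, we conclude that w.h.p. every block has conditional density at most $N^{K+k+2}\le N^{4K}$ given $\mathcal F$. Fix a value of $\mathcal F$ with this property.

*Step 2: Coupling.* Since $V\perp\mu$, the projection $G_j$ of block $j$ has density at most $N^{4K}$ with respect to standard Gaussian measure. Apply Lemma 2 with $\varepsilon=N^{-2}$, independently for the blocks. We obtain independent pairs $(W_j,E_j)$ such that $W_j$ is standard Gaussian,
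$$\|E_j\|_F^2\le48K\ln N,$$
and w.h.p. $G_j=W_j+E_j$ for all $j$. We have set $E_j=0$ when the coupling fails.

Put $Y=\sum_jE_j^TE_j$. By independence,
$$\operatorname{tr}\mathrm EY=O(d\ln d),\qquad \mathrm E\|Y-\mathrm EY\|_F^2=O(dK\ln^2d)=o(d^2).$$
Thus $\mathrm EY$ has $O(\ln^2d)$ eigenvalues larger than $d/\ln d$. Let $\Pi$ be the projector in $V$ orthogonal to the corresponding eigenvectors and to all separator rows of $G$. It is determined by $\mathcal F$, and for large $d$ its rank is at least $n-2d/J$. Chebyshev's inequality gives $\|\Pi Y\Pi\|=o(d)$ w.h.p.

*Step 3: Conclusion.* For $c\in\mathbf R^p$, let $c^{(i)}$ be its restriction to the indices that are not separators. Lemma 1, applied to the rows of the matrices $W_j\Pi$ with indices in $\{1,\dots,p\}$, shows that w.h.p., for all $c$,
$$\|G^Tc\|\ge\|\Pi G^Tc\|\ge\big(\sqrt n-\sqrt p-\sqrt{2d/J}-o(\sqrt d)\big)\|c^{(i)}\|.$$
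This holds w.h.p. for all $J$ values of $i$. Their separator sets partition the indices, so for each $c$ some $i$ has $\|c^{(i)}\|^2\ge(1-1/J)\|c\|^2$. Taking $J$ large proves the lemma. ∎

*Lemma 4 (spread lemma [17]–[19]):* There is an absolute constant $C_1$ with the following property. Let $S$ be a random $m$-element subset of a finite set $X$, where $m\ge2$, and suppose that $P(S\supset J)\le\pi^{|J|}$ for every $J\subset X$. Include each element of $X$ independently with probability at least $C_1\pi\ln m$. Then, with probability at least $1/2$, the resulting set contains a member of the support of $S$.

*Lemma 5:* Let $P_0$ be a product distribution on $\mathbf R^d$, each factor having a positive density on an interval. Let $\mathcal G\subset(\mathbf R^d)^m$ be open. Suppose that a measure $Q$ on $\mathcal G$ has mass greater than $1/2$, and that its marginal on any $j\ge1$ of the $m$ points is at most $R^jP_0^j$, where $R\ge1$. Then $C_2Rm\ln^2m$ independent draws from $P_0$ contain an $m$-tuple in $\mathcal G$ with probability tending to one as $m\to\infty$. The constant $C_2$ is absolute.

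*Proof:* Use quantile intervals to partition the support into $M$ boxes of probability $1/M$. For almost every tuple in $\mathcal G$, once the partition is fine enough, its $m$ boxes are distinct and their product lies in $\mathcal G$. For large $M$, such tuples have $Q$-mass at least $1/2$.

Normalize $Q$ on these tuples. This gives a random set of $m$ boxes that contains any $j$ specified boxes with probability at most
$$2(mR/M)^j\le(2mR/M)^j.$$
A Poisson sample with mean size $n_0=4C_1Rm\ln m$ meets the boxes independently, each with probability at least $n_0/(2M)$. By Lemma 4 it contains a tuple in $\mathcal G$ with probability at least $1/2$. Now use $\lceil\ln m\rceil$ independent Poisson samples. With probability tending to one, one of them succeeds and their total size is at most twice its mean. ∎

We finally record the properties of Algorithm 1, which we analyze on an infinite stream. At a refitting time, put $\sigma=\|e\|$ and $\hat e=e/\sigma$. Since $e^Tv=\sigma^2$,
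$$\hat e=\sigma v+\sqrt{1-\sigma^2}\,q.\tag{5}$$
Before the first refitting we take $e=v$ and $\sigma=1$.

*Lemma 6:* Let $m=O(d)$. Suppose that for a fixed $\beta>0$,
$$\ln(1/\eta)+(s^2+\tau^2)/2\le(1-\beta)\ell,$$
where $\tau$ is omitted if $\mathcal T$ is empty. Then Algorithm 1 reads $o(N)$ candidates w.h.p. Given the past, the component of the next accepted signed input orthogonal to $v$ and $q$ has its original Gaussian law. Moreover,
$$s\hat w=v-e_m-A^+\zeta,\tag{6}$$
where $e_m$ is the component of $v$ orthogonal to the accepted inputs and $\zeta=Av-s\mathbf 1\in[0,\eta]^m$.

*Proof:* The variables $v^Ta$ and $q^Ta$ are independent normals with variance one and means bounded by $\Delta$. Each candidate is therefore accepted with probability at least $\exp\{-(1-\beta)\ell-C\sqrt\ell\}$. The expected number of candidates read is $o(N)$. Acceptance depends only on these two coordinates, which proves the second claim. Finally, $s\hat w=A^+Av-A^+\zeta$ and $A^+Av=v-e_m$. ∎

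## Appendix B: Proof of Theorem 1

*Step 1: The effect of one round.* Suppose that $t$ samples were accepted before a round of length $p$. Let $P$ project onto the orthogonal complement of their span, and put $e=Pu$ and $\hat e=e/\|e\|$. Let $V$ be the orthogonal complement of $\hat e$ in the range of $P$. Then $V\perp\mu$ and $\dim V=d-t-1$.

Let $A'$ be the matrix of the new signed inputs, put $Z=A'\hat e$, and let $G$ be the projection of $A'$ on $V$. The new residual $e'$ of $u$ satisfies
$$\frac{\|e'\|^2}{\|e\|^2}=\min_c\big\{(1-Z^Tc)^2+\|G^Tc\|^2\big\}\ge\left(1+\frac{\|Z\|^2}{\sigma_{\min}(G)^2}\right)^{-1}.\tag{7}$$

*Step 2: Proof of (a).* Forcing acceptances as in Lemma 3 does not change any run that finishes within $N$ candidates. Apply that lemma to each round, conditionally on its past. Since $t+p\le m$, we have $\sqrt{d-t}-\sqrt p\ge\sqrt d-\sqrt m$. Hence w.h.p., in every round,
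$$\sigma_{\min}(G)^2\ge(1-o(1))(1-\sqrt\alpha)^2d.$$
By (4), the sum of $\|Z\|^2$ over the rounds is at most $(2+o(1))m\ell$. Multiplying (7) over the rounds and using the arithmetic–geometric mean inequality gives
$$\|e_m\|^2\ge\left(1+\frac{(2+o(1))\alpha\ell}{r(1-\sqrt\alpha)^2}\right)^{-r}.$$
Every $w$ in the span has $D(w)\ge\|e_m\|$. Since $\alpha\ell\to\infty$, part (a) follows.

*Step 3: Proof of (b).* Run Algorithm 1 with $v=u$ and $r$ rounds of nearly equal length, refitting between rounds. For a small fixed $\beta>0$, take
$$s^2=\tau^2=2(1-\beta)\ell/r,\qquad\eta=e^{-\beta\ell/2}.$$
Lemma 6 applies with $\beta/2$. In each round, $G$ is standard Gaussian, and every entry of $Z$ is at least $s$ by (5). Choosing $c=\mathbf 1/(Z^T\mathbf 1)$ in (7) gives, w.h.p.,
$$\frac{\|e'\|^2}{\|e\|^2}\le(1+o(1))\frac{d}{ps^2}=\frac{(1+o(1))r^2}{2(1-\beta)\alpha\ell}.\tag{8}$$

It remains to bound the last term of (6). Let $h$ and $h'$ be the values of $A^+\zeta$ before and after the round, and let $\zeta'$ contain the new entries of $\zeta$. Then
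$$h'-h=(A'P)^+(\zeta'-A'h).$$
By Lemma 1, $\sigma_{\min}(A'P)\ge\sigma_{\min}(G)\ge c\sqrt d$ w.h.p. Together with (3), this gives $\|h'\|\le C\eta+C\sqrt\ell\,\|h\|$. After $r$ rounds,
$$\|A^+\zeta\|\le(C\sqrt\ell)^r\eta=o(\ell^{-r/2}).$$
Equations (6) and (8) prove (b) when $\beta$ is small. ∎

## Appendix C: Proof of Theorem 2

Let $P_t$ project onto the orthogonal complement of the first $t$ accepted inputs. Put $e_t=P_tv$, $\sigma_t=\|e_t\|$, and $Z_t=e_t^Ta_{t+1}/\sigma_t$. In part (a) we take $v=u$. Then
$$\sigma_{t+1}^2=\sigma_t^2\left(1-\frac{Z_t^2}{\|P_ta_{t+1}\|^2}\right),\qquad\sum_{t<m}\frac1{d-t}=(1+o(1))\lambda.\tag{9}$$

### A. Lower Bound

Put $L=(1+\delta)\psi\ell$. It is enough to consider $\delta$ so small that $L\le\ell$. Fix a small $\beta>0$, and put $\eta=\ell e^{-L}$ and $x=\ell-L+\beta\ell$.

*Step 1: Properties of all candidates.* Suppose that candidate $j$ is read after $t$ acceptances. Choose a unit vector $q_j\perp u$ such that $e_t\in\operatorname{span}(u,q_j)$. After the sampler stops, keep the last choice. Since $q_j$ is determined by the past, the pairs
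$$(S_j,T_j)=(u^Tb_j,\ q_j^Tb_j)$$
are i.i.d. with law $\mathcal N(\Delta,1)\otimes\mathcal N(0,1)$.

Put $U_j=(S_j^2+T_j^2)/2$. If candidate $j$ is accepted, then $Z_t^2\le2U_j$. By Gaussian tail bounds and Lemma 1, w.h.p. all candidates satisfy
$$U_j\le C\ell,\qquad\|P_tb_j\|^2\ge(1-o(1))(d-t).\tag{10}$$

Let $I$ be an interval of length $2\eta$. The planar region $\{S\in I,\ x<U\le C\ell\}$ has area $O(\eta\sqrt\ell)$, and the density on it is at most $e^{-x+O(\sqrt\ell)}$. The expected number of candidates in the region is therefore at most
$$Ne^{-L-x+o(\ell)}=de^{-\beta\ell+o(\ell)}=o(m).$$
By the binomial tail bound, the probability that there are at least $\beta m$ such candidates is at most $2^{-\beta m}$ for large $d$.

There is a family of polynomially many intervals of length $2\eta$ such that every interval of length $\eta$ meeting the range allowed by (10) lies in one of them. A union bound gives, w.h.p.,
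$$\#\{j:S_j\in I,\ U_j>x\}\le\beta m\quad\text{for every interval $I$ of length $\eta$.}\tag{11}$$

*Step 2: An accurate FLD has nearly equal margins.* Assume (3), (10), and (11), and suppose that $\|u-t_*\hat w\|\le e^{-L}$ for some $t_*\ge0$. Almost surely $A$ has full row rank, so $A\hat w=\mathbf 1$. Hence
$$\|Au-t_*\mathbf 1\|^2\le Cm\ell e^{-2L}.$$
All but $O(m/\ell)$ accepted candidates thus satisfy $|S_j-t_*|\le\eta/2$. By (11), all but $2\beta m$ accepted candidates have $U_j\le x$.

*Step 3: Contradiction.* Since $\hat w$ lies in the span of the accepted inputs, $\sigma_m\le e^{-L}$. By (9) and (10),
$$L\le\ln(1/\sigma_m)\le(1+o(1))\lambda(\ell-L+\beta\ell)+C\beta\alpha\ell.$$
Rearranging gives $L\le(1+C\beta+o(1))\psi\ell$. This contradicts the definition of $L$ when $\beta$ is small. ∎

### B. Upper Bound

Refit after every acceptance. For a small fixed $\beta>0$, choose
$$s^2=2\beta\ell,\qquad\tau^2=\frac{2(1-2\beta)\ell}{1+\lambda},\qquad\eta=e^{-(1-2\beta)\psi\ell}.$$
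Then $s\le\tau$ and $\ln(1/\eta)+(s^2+\tau^2)/2=(1-\beta)\ell$, so Lemma 6 applies.

*Step 1: The residual.* By (5),
$$Z_t^2\ge\sigma_t^2s^2+(1-\sigma_t^2)\tau^2\ge s^2,\qquad Z_t^2\le C\ell.\tag{12}$$
The component of $P_ta_{t+1}$ orthogonal to $e_t$ is conditionally Gaussian in dimension $d-t-1$, with mean of norm at most $\Delta$. Let $\Omega_t$ be the event that
$$\big|\,\|P_ia_{i+1}\|^2/(d-i)-1\,\big|\le\beta\quad\text{for all }i<t.$$
By Lemma 1, $\Omega_m$ holds w.h.p.

On $\Omega_t$, (9) and (12) give
$$\sigma_t^2\le e^{-s^2t/(2d)}.\tag{13}$$
Thus, on $\Omega_m$, we have $\sum_{t<m}\sigma_t^2/(d-t)\le C/s^2=o(\lambda)$. Using (12) again,
$$\ln\frac1{\sigma_m}\ge\frac{\tau^2}{2(1+\beta)}\sum_{t<m}\frac{1-\sigma_t^2}{d-t}\ge(1-C\beta)\psi\ell.\tag{14}$$

*Step 2: The effect of unequal margins.* Let $h_t$ be the value of $A^+\zeta$ after $t$ acceptances, with $h_0=0$. Then
$$h_{t+1}=h_t+\frac{\zeta_{t+1}-a_{t+1}^Th_t}{\|P_ta_{t+1}\|^2}\,P_ta_{t+1},\tag{15}$$
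and the two summands are orthogonal.

Since $h_t\perp e_t$, its projection on $\operatorname{span}(v,q)$ is a multiple of the unit vector $\sqrt{1-\sigma_t^2}\,v-\sigma_tq$. The inner product of this unit vector with $a_{t+1}$ has absolute value at most $s+1+\sigma_t(\tau+1)$. By Lemma 6, the remaining part of $a_{t+1}^Th_t$ has conditional second moment at most $(1+\Delta^2)\|h_t\|^2$. Consequently,
$$\mathrm E\big[(\zeta_{t+1}-a_{t+1}^Th_t)^2\mid\text{past}\big]\le C\eta^2+C(s^2+\sigma_t^2\tau^2)\|h_t\|^2.$$

Put $H_t=\eta^2+\mathrm E[\|h_t\|^2\mathbf 1_{\Omega_t}]$. By (13) and (15),
$$H_{t+1}\le H_t\Big(1+\frac Cd\big(s^2+\tau^2e^{-s^2t/(2d)}\big)\Big).$$
It follows that
$$H_m\le\eta^2\exp\{C\alpha s^2+C\tau^2/s^2\}\le\eta^2\exp\{C\beta\psi\ell+C/\beta\}.$$
Since $\psi\ell\to\infty$, Markov's inequality gives $\|h_m\|\le e^{-(1-C\beta)\psi\ell}$ w.h.p. Combining this with (6) and (14), and taking $\beta$ small, completes the proof. ∎

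## Appendix D: Proofs of Theorem 3 and Corollary 1

### A. Lower Bound

Fix a subset of size $m$. Let $E$ be the event $D(w(A))\le\varepsilon$, where $\varepsilon=e^{-(1+\delta)\alpha\ell}$.

First suppose that the rows have law $\mathcal N(0,I_d)$, and keep the direction $u$ unchanged. By equivariance, the direction of $w(A)$ is uniform when $w(A)\ne0$. The squared sine of its angle with $u$ has law $\mathrm{Beta}((d-1)/2,1/2)$, which stochastically dominates $\mathrm{Beta}((d-1)/2,1)$. So $E$ has probability at most $\varepsilon^{d-1}$.

The likelihood ratio of the true rows to the centered rows has $L^{1/\beta}$-norm at most $e^{m\Delta^2/(2\beta)}$ for $0<\beta<1$. Hölder's inequality gives
$$P(E)\le e^{m\Delta^2/(2\beta)}\varepsilon^{(1-\beta)(d-1)}.$$
Choose $\beta$ with $(1-\beta)(1+\delta)>1$. A union bound over the at most $e^{(1+o(1))m\ell}$ subsets proves (a). ∎

### B. Upper Bound

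By passing to subsequences, we may suppose that either $\alpha\to0$ or $\alpha$ is bounded below. The first case follows from Theorem 2(b), because $\psi\sim\alpha$. In the second case, fix a small $\beta>0$ and allow constants to depend also on $\beta$ and on the lower bound for $\alpha$. Put
$$\eta=e^{-(1-2\beta)\alpha\ell},\qquad n=d-1,\qquad\kappa=(1-\sqrt{\alpha_0})/2.$$

Keep only the samples with $v^Tb_j\in[1,1+\eta]$. At least $c\eta N$ remain w.h.p. Their common law $P_0$ is the product of a truncated normal law along $v$ and of $\mathcal N(\mu',I_n)$ on $v^\perp$, where $\mu'$ is the projection of $\mu$. For $m$ such samples, write
$$A=\mathbf s v^T+G,\qquad\mathbf s\in[1,1+\eta]^m,\qquad Gv=0.$$

*Step 1: Good subsets.* Let $\mathcal G$ be the open set of tuples for which some unit vector $f\in\mathbf R^m$ satisfies
$$\mathbf 1^Tf>\frac{\sqrt m}3,\qquad\|G^Tf\|<2\eta\sqrt d,\qquad\min_{g\perp f,\ \|g\|=1}\|G^Tg\|>\kappa\sqrt d.\tag{16}$$
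For such a tuple and large $d$, we have $\mathbf s^Tf\ge\sqrt m/4$. The vector $A^Tf/(\mathbf s^Tf)$ is then within $C\eta$ of $v$, so $\|v-A^+Av\|\le C\eta$.

Write a unit vector of $\mathbf R^m$ as $tf+g$ with $g\perp f$. If $\|g\|\ge1/20$, then $\|G^T(tf+g)\|\ge c\sqrt d$. Otherwise $|\mathbf s^T(tf+g)|\ge\sqrt m/8$. Hence $\sigma_{\min}(A)\ge c\sqrt m$, and every tuple in $\mathcal G$ satisfies
$$\|\hat w-v\|\le\|v-A^+Av\|+\|A^+(\mathbf s-\mathbf 1)\|\le C\eta.\tag{17}$$

*Step 2: A measure on good subsets.* Let $\xi$ be uniform on $[1,2]^m$ and put $f=\xi/\|\xi\|$. For an independent $m\times n$ standard Gaussian matrix $W$, set
$$G=\big(I-(1-\eta)ff^T\big)W.$$
Draw $\mathbf s$ independently from its law under $P_0^m$.

We have $G^Tf=\eta W^Tf$, and $G^Tg=W^Tg$ for $g\perp f$. By Lemma 1, (16) holds w.h.p. Also, w.h.p. every row $g_i$ of $G$ satisfies $|\mu'^Tg_i|\le2\Delta\sqrt{\ln d}$. Let $Q$ be the law of the tuple restricted to $\mathcal G$ and to this last event. Its mass tends to one. On that event, changing the reference law of a row from $\mathcal N(0,I_n)$ to $\mathcal N(\mu',I_n)$ costs a factor $e^{o(\ell)}$. It remains to bound densities with respect to standard Gaussian measure.

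*Step 3: Small marginals.* Given $\xi$, the columns of $G$ are independent with covariance $I-(1-\eta^2)ff^T$. For a set $J$ of $j\le(1-\beta)m$ rows, the density is therefore at most
$$(1-\|f_J\|^2)^{-n/2}=\left(1+\frac{\|\xi_J\|^2}{\|\xi_{J^c}\|^2}\right)^{n/2}\le\exp\frac{2nj}{\beta m}\le C^j.$$

*Step 4: Large marginals.* The density of the whole matrix is
$$\eta^{-n}\int_{[1,2]^m}\exp\left\{-\frac{\eta^{-2}-1}{2}\,\frac{\|G^T\xi\|^2}{\|\xi\|^2}\right\}d\xi.$$
On $\mathcal G$, the second smallest singular value of $G$ exceeds $\kappa\sqrt d$. Let $\Lambda$ be the line spanned by a left singular vector for the smallest singular value. Since $\|\xi\|^2\le4m\le4d$, the integrand is at most
$$\exp\{-\kappa^2\operatorname{dist}(\xi,\Lambda)^2/(16\eta^2)\}.$$
The projection of the cube on $\Lambda$ has length at most $\sqrt m$. Integrating over the other $m-1$ directions bounds the density by
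$$\eta^{-n}\sqrt m\,(C\eta)^{m-1}\le C^m\eta^{-(d-m)}.$$
The same bound holds for every marginal of the measure restricted to $\mathcal G$, in particular for those on more than $(1-\beta)m$ rows.

*Step 5: Conclusion.* By Steps 2–4, $Q$ satisfies the hypothesis of Lemma 5 with
$$R=e^{o(\ell)}\,\eta^{-(1-\alpha)/((1-\beta)\alpha)}.$$
Moreover,
$$\ln\frac R\eta\le\frac{\ln(1/\eta)}{(1-\beta)\alpha}+o(\ell)\le(1-\beta)\ell+o(\ell).$$
Thus $Rm\ln^2m=o(\eta N)$, and w.h.p. the retained samples contain a tuple in $\mathcal G$. Inequality (17) proves (b) when $2\beta<\delta$. ∎

### C. Proof of Corollary 1

We have $\psi<1/2$ exactly when $\alpha<1-1/e$. The negative statements therefore follow from part (a) of Theorems 1–3.

For the positive statements, reserve $\lfloor N/\ln d\rfloor$ samples as candidates. This changes $\ell$ by $o(\ell)$. Let $v$ be the normalized mean of the other signed inputs. It is independent of the candidates, and w.h.p.
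$$\|v-u\|^2=(1+o(1))\frac d{N\Delta^2}.$$
It is enough to obtain $\|s\hat w-v\|=o(e^{-\ell/2})$ for some $s>0$. Theorem 2(b) gives this for $1-1/e<\alpha<1$, and Theorem 3(b) gives it for $1/2<\alpha<1$.

For $\alpha>1$, run Algorithm 1 without refitting, with $s=1$ and $\eta=e^{-2\ell/3}$. This procedure belongs to all three classes. By Lemma 6,
$$A=\mathbf s v^T+\mathbf 1\mu'^T+W,$$
where $W$ is standard Gaussian on $v^\perp$ and independent of $\mathbf s$. In what follows, constants may depend on $\alpha$.

Write $w=tv+w'$ with $w'\perp v$. Project $Aw$ onto the orthogonal complement of $\mathbf s$ and $\mathbf 1$. Lemma 1 then gives $\|Aw\|\ge c\sqrt m\|w'\|$ for all $w$, w.h.p. It also gives $\|Aw\|\ge\sqrt m(|t|-C\|w'\|)$. Together these show that $A$ has full column rank and $\sigma_{\min}(A)\ge c\sqrt m$. By (6),
$$\|\hat w-v\|=\|A^+\zeta\|\le C\eta=o(e^{-\ell/2}).\qquad∎$$
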